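\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{A\ignorespaces}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calPL}{\mathcal{P}^{\mathrm{PL}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\dist}{\operatorname{dist}}
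\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\aref}[1]{\hyperref[#1]{A\ref{#1}}}

\title{Optimality of quadratic penalty methods for problems with a smooth
constraint violation, with and without a PL condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many oracle calls are needed to find an $\eps_0$-feasible,
$\eps_1$-stationary point of an equality-constrained problem from a nearly
feasible start. The dimension is unrestricted, and the smoothness constants are
those of the objective and of the constraint violation $\frac12\norm{c}^2$, not
those of $c$ itself. These are the constants in the bounds of Goyens and
Grapiglia for the quadratic penalty method (QPM). With Lipschitz gradients and a
PL condition on the violation, every randomized algorithm needs
$\Omega(\eps_0^{-1}\eps_1^{-2})$ calls, provided that $\eps_1\log^2(1/\eps_0)$ is
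small. QPM with gradient descent is then optimal, and we show that some such
proviso is necessary. With Lipschitz derivatives of order up to $p\ge2$ and the
PL condition, the complexity is of order
$\min\{\eps_0^{-1/p}\eps_1^{-(p+1)/p},\eps_1^{-p/(p-1)}\}$, up to an additive
$\calO(\log\log(1/\eps_0))$, and QPM attains it when
$\eps_0\ge\eps_1^{1/(p-1)}$. Without the PL condition, the complexity is
$\Theta(\eps_0^{-2/p}\eps_1^{-(p+1)/p})$ for every $p\ge1$, and QPM attains it.
The lower bounds use a single constraint and a known convex objective, and they
allow derivatives of all orders.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$ be smooth, and consider
\begin{equation}\label{eq:P}\tag{P}
\underset{x\in\R^n}{\textrm{minimize}}\ f(x)\quad\textrm{subject to}\quad c(x)=0 .
\end{equation}
We call $x$ an \emph{$(\eps_0,\eps_1)$-KKT point} if, for some $\lambda\in\R^m$,
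\[
\norm{c(x)}\le\eps_0\qquad\text{and}\qquad
\norm{\nabla f(x)-J(x)^\top\lambda}\le\eps_1 ,
\]
where $J$ is the Jacobian of $c$. The Quadratic Penalty Method (QPM) looks for
such a point by running an unconstrained solver on
\[
Q_\beta(x)=f(x)+\beta\phi(x),\qquad \phi(x)=\tfrac12\norm{c(x)}^2,
\]
for growing values of $\beta$. We call $\phi$ the \emph{constraint violation}.

\citet{GG26} analyzed QPM when $\phi$ satisfies the Polyak--{\L}ojasiewicz (PL)
condition near the feasible set. They proved that
$\calO(\eps_0^{-1}\eps_1^{-2})$ oracle calls suffice with a first-order inner
solver, and $\calO(\eps_0^{-1/2}\eps_1^{-3/2})$ with a second-order one. Without
the PL condition, the bounds become $\calO(\eps_0^{-2}\eps_1^{-2})$
\citep{Gra23} and $\calO(\eps_0^{-1}\eps_1^{-3/2})$.

The powers of $\eps_0$ enter through $\beta$, so they look like the usual price
of an ill-conditioned penalty. Indeed, methods that linearize the constraints
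need only $\calO(\eps^{-2})$ calls under the PL condition when
$\eps_0=\eps_1=\eps$. But the two kinds of bounds use different constants. The
latter depend on the Lipschitz constant of $J$. The bounds of \citet{GG26}
involve derivatives of $f$ and $\phi$ only. In
$\nabla^2\phi=J^\top J+\sum_ic_i\nabla^2c_i$, the curvature of each constraint is
multiplied by its value, so their first-order bound is insensitive to how sharply
the feasible set bends. This leads to the following question.
\begin{quote}\emph{
Can any algorithm improve on QPM under the assumptions that the analysis of QPM
actually uses?}
\end{quote}
For $\eps_0=\eps_1$, we show that the answer is no for all four bounds.

\subsection{Contributions}

We consider problems of arbitrary dimension with a nearly feasible starting
point, in which $f$ is Lipschitz continuous and the derivatives of $f$ and $\phi$
of order up to $p$ are Lipschitz continuous.
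\begin{enumerate}
\item We prove a \emph{lower bound for all randomized algorithms}
(Theorem~\ref{thm:lower}). For $p=1$ under the PL condition, it equals
$\Omega(\eps_0^{-1}\eps_1^{-2})$ as long as $\eps_1\log^2(1/\eps_0)$ is small. In
the parameter range described after the theorem, it also matches the bound for
QPM in the PL constant, the smoothness of $\phi$, the Lipschitz constant of $f$
and the initial gap. The hard problems have one constraint, whose gradient is
bounded away from zero everywhere, and a convex objective known to the algorithm.
\item For $p\ge2$ under the PL condition, we locate a \emph{threshold} at
$\eps_0=\eps_1^{1/(p-1)}$. Above it, QPM with an inner solver of order $p$ is
optimal. Below it, the complexity is of order $\eps_1^{-p/(p-1)}$, up to an
additive $\calO(\log\log(1/\eps_0))$ (Corollary~\ref{cor:orders} and
Theorem~\ref{thm:saturation}). This is the unconstrained rate of order $p-1$.
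The algorithm that attains it solves polynomial subproblems globally, and only
its oracle calls are counted.
\item Without the PL condition, QPM is optimal for every $p\ge1$ and all small
tolerances (Corollary~\ref{cor:orders}).
\item The restriction in the first item cannot be removed altogether. For fixed
$\eps_1$ and $\eps_0\to0$, an extrapolation scheme needs $o(\eps_0^{-1})$ calls
(Proposition~\ref{prop:extrapolation}). We do not determine the exact order in
this regime.
\end{enumerate}
The construction also gives an $\Omega(\eps^{-3})$ bound for penalty stationarity
in bilevel problems whose strongly convex lower level is only assumed to have a
Lipschitz gradient (Corollary~\ref{cor:bilevel}). Table~\ref{tab:summary} collects
the rates.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Order & Unconstrained & Without PL & Under PL\\
\hline
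$p=1$ & $\eps_1^{-2}$ & $\eps_0^{-2}\eps_1^{-2}$ &
$\eps_0^{-1}\eps_1^{-2}$\quad$(*)$\\
\hline
$p=2$ & $\eps_1^{-3/2}$ & $\eps_0^{-1}\eps_1^{-3/2}$ &
$\min\{\eps_0^{-1/2}\eps_1^{-3/2},\ \eps_1^{-2}\}$\quad$(\dagger)$\\
\hline
$p\ge2$ & $\eps_1^{-(p+1)/p}$ & $\eps_0^{-2/p}\eps_1^{-(p+1)/p}$ &
$\min\{\eps_0^{-1/p}\eps_1^{-(p+1)/p},\ \eps_1^{-p/(p-1)}\}$\quad$(\dagger)$\\
\hline
\end{tabular}
\caption{Order of the optimal evaluation complexity for the classes of
Definition~\ref{def:classes}, with a large enough smoothness bound and small
tolerances. The unconstrained lower bounds are due to \citet{CDHS20}.
$(*)$~When $\eps_1\log^2(1/\eps_0)$ is small. $(\dagger)$~When the second term is
the smaller one, the upper bound has an additive $\calO(\log\log(1/\eps_0))$.}
\label{tab:summary}
\end{table}

\subsection{Related literature}

For nonconvex constraints, \citet{LMX22} and \citet{Li21} obtain
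$\tilde\calO(\eps^{-3})$ bounds for penalty and augmented Lagrangian methods under
a condition of PL type. Under various regularity assumptions,
$\calO(\eps^{-2})$ bounds hold for exact penalties \citep{CGT11}, sequential
quadratic programming \citep{COR24} and Fletcher's augmented Lagrangian
\citep{GEB24}. \citet{ZLLX26} recently obtained this rate under the local PL
condition, and \citet{DO26} obtained the unconstrained second-order rates under
LICQ. These results depend on Lipschitz constants of derivatives of $c$.
Remark~\ref{rem:sqp} explains how they fit with ours.

To our knowledge, the best lower bound previously available for our classes is
the unconstrained bound $\Omega(\eps_1^{-(p+1)/p})$ of \citet{CDHS20}, which does
not involve $\eps_0$. Constrained lower bounds of order $\eps^{-2}$ are known in
other oracle models: see \citet{LLX25} for affine constraints accessed through
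matrix--vector products, and \citet{HMT26} for convex sets accessed through
projections.

We use the robust zero-chains and random rotations of \citet{CDHS20}, which build
on \citet{WS17}. Their chain has a large gradient and lives on a single scale, so
we build a different one. Lower bounds for functions with a prescribed Lipschitz
constant are studied by \citet{Kor26} for Goldstein stationarity and by
\citet{XY26} for zeroth-order oracles. \citet{Wu26} meet a related obstacle when
they place a long chain in the lower level of a stochastic bilevel problem. The
implicit definition of our constraint is modelled on the regularized distance of
\citet{Lie85}. The loss of one order for $p\ge2$ is a complexity counterpart of a
theorem of \citet{RB25}: the minimizers of a $C^k$ function with the PL property,
$k\ge2$, locally form a $C^{k-1}$ manifold.

\subsection{Contents}

Section~\ref{sec:class} defines the problem classes and recalls the bound for
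QPM. Section~\ref{sec:chain} constructs a hard function with many scales.
Section~\ref{sec:lower} turns its graph into a feasible set and proves the lower
bounds. Section~\ref{sec:small} gives the algorithms for very small $\eps_0$.

\subsection*{Notations}
Vectors carry the Euclidean norm, and derivatives $\D^iF$ the induced operator
norm. The order $p\ge1$ is fixed. The letter $C$ denotes a positive constant that
depends only on $p$ and may change from line to line. In particular, it never
depends on the dimension.

\section{The problem class and the Quadratic Penalty Method}\label{sec:class}

\begin{assumption}\label{a:smooth}
The functions $f$ and $c$ are of class $C^{p+1}$, and on $\R^n$ we have
$\norm{\nabla f}\le G$, $\norm{\D^{p+1}f}\le L_f$ and
$\norm{\D^{p+1}\phi}\le L_\phi$.
\end{assumption}
\begin{assumption}\label{a:start}
The function $f$ has bounded sublevel sets and a lower bound $\flow$. The
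starting point satisfies $f(x_0)-\flow\le\Delta$ and
$\norm{c(x_0)}\le\eps_0/\sqrt2$.
\end{assumption}
\begin{assumption}[PL condition]\label{a:pl}
For some $\sigma>0$ and $R\in(\eps_0,\infty]$, we have
$\norm{\nabla\phi(x)}\ge\sigma\norm{c(x)}$ whenever $\norm{c(x)}\le R$.
\end{assumption}

\citet{GG26} need the bounds in \aref{a:smooth} only on a bounded set. Asking for
them globally makes the class smaller, so our lower bounds apply to their setting
as well.

An \emph{algorithm} receives $n$, $x_0$, the tolerances and the constants above.
Each of its queries is a measurable function of a random seed and of the earlier
answers. Its output counts as a query. In the upper bounds, the oracle returns the
derivatives of $f$ and $c$ of orders $0,\dots,p$. In the lower bounds, it returns
the derivatives of all orders.

\begin{definition}[Normalized classes]\label{def:classes}
For $L\ge1$, let $\calP_p(L)$ be the class of $C^{p+1}$ problems~\eqref{eq:P}, of
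any dimension, that satisfy \aref{a:start} with $\Delta=1$ and
\[
\norm{\D^if}\le L\quad(1\le i\le p+1),\qquad
\norm{\D^i\phi}\le L\quad(2\le i\le p+1).
\]
Let $\calPL_p(L)$ be the subclass satisfying \aref{a:pl} with $\sigma=R=1$. The
complexity $\calN(\cdot)$ of a class is the least number of queries within which
some algorithm finds an $(\eps_0,\eps_1)$-KKT point of each problem in the class
with probability at least $1/2$.
\end{definition}

For $p\le2$, the next result is essentially
\citep[Theorems 5.3, 5.4, 6.3 and 6.4]{GG26}. The argument is theirs, and it works
for every $p$.

\begin{proposition}[Evaluation complexity of QPM]\label{prop:qpm}
Assume \aref{a:smooth} and \aref{a:start}, and let $\beta=4\Delta\eps_0^{-2}$. If
\aref{a:pl} holds too, let instead
\[
\beta=\min\Big\{\frac{4\Delta}{\eps_0^2},\
\max\Big\{\frac{G+\eps_1}{\sigma\eps_0},\frac{4\Delta}{R^2}\Big\}\Big\}.
\]
With initial penalty $\beta$ and a regularized Taylor method of order $p$ as inner
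solver, QPM finds an $(\eps_0,\eps_1)$-KKT point in at most
$2+C\Delta(L_f+\beta L_\phi)^{1/p}\eps_1^{-(p+1)/p}$ oracle calls.
\end{proposition}
\begin{proof}
Consider a function with initial gap $\Delta'$ and an $L'$-Lipschitz $p$th
derivative. The method of \citet{BGMST17}, with regularization parameter
proportional to $L'$, is monotone and reaches gradient norm $\eps_1$ in at most
$2+C\Delta'(L')^{1/p}\eps_1^{-(p+1)/p}$ calls. For $p=1$ it is gradient descent.
We apply it to $Q_\beta$, for which $L'=L_f+\beta L_\phi$ and
$\Delta'\le\Delta+\beta\eps_0^2/4\le2\Delta$.

The output $x$ satisfies the stationarity condition with $\lambda=-\beta c(x)$.
From $Q_\beta(x)\le Q_\beta(x_0)$ we get
$\norm{c(x)}^2\le2\Delta/\beta+\eps_0^2/2$. If $\beta=4\Delta\eps_0^{-2}$, this
gives $\norm{c(x)}\le\eps_0$. Otherwise it gives $\norm{c(x)}\le R$, and then
$\beta\sigma\norm{c(x)}\le\beta\norm{\nabla\phi(x)}\le G+\eps_1
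\le\beta\sigma\eps_0$.
\end{proof}

\section{Lemmas on a multiscale zero-chain}\label{sec:chain}

Our hard problem asks to minimize the height $y$ over the graph $y=g(x)$ of a
function whose stationary points are hard to find. For $p=1$, we need $g$ to have
curvature of order $1/\eps_0$. The obvious constraint $c=y-g(x)$ does not work,
because $\nabla^2\phi$ contains $c\,\nabla^2g$, which is large away from the
graph. The fine structure of $g$ must fade out as $|c|$ grows. This is possible if
$g$ is Lipschitz continuous and is a sum of components, where the component of
amplitude $a$ has curvature $\calO(1/a)$. We obtain such a function from a binary
tree in which each node, once reached, takes over the value of its whole subtree.

\subsection{A chain indexed by a binary tree}

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$
and $S'>0$ on $(0,1)$. Define
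\[
\chi(t)=1-S(t-1),\qquad\psi(t)=S(t-2),\qquad
\theta(t)=S\Big(\frac{t+2}6\Big),\qquad\pi(t)=S\Big(\frac{2t-1}7\Big).
\]
Thus $\chi$ falls from $1$ to $0$ on $[1,2]$, and $\psi$ rises from $0$ to $1$ on
$[2,3]$. The functions $\chi$, $\psi$ and $\pi$ are constant on $(-\infty,1/2]$.
Fix $\gamma\in(0,1]$ such that $\theta'\ge\gamma$ on $[-1,1]$ and
$\pi'\ge\gamma$ on $[1,3]$.

Let $K\ge0$ be an integer. For every $j\ge0$, set
\[
\nu_j=\min\{(j+3)^2,\,K+9\},\qquad\eta_j=2^j/\nu_j .
\]
Since $1\le\nu_{j+1}/\nu_j\le16/9$, we have
\begin{equation}\label{eq:eta}
\frac98\le\frac{\eta_{j+1}}{\eta_j}\le2,\qquad
2\le\eta_k\sum_{j\ge k}\frac1{\eta_j}\le9 .
\end{equation}
Let $A_{-1}=0$ and $A_k=2A_{k-1}+2\eta_k$. For $k\le K$, this gives
$A_k=2^{k+1}\sum_{j\le k}\nu_j^{-1}\le2^{k+2}$.

Take the complete binary tree with leaves at level $0$ and root at level $K$. Write
$k(v)$ for the level of the node $v$, and $v^-$, $v^+$ for its left and right
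children. Number the nodes $1,\dots,N=2^{K+1}-1$ in post-order: first the left
subtree, then the right subtree, then the node itself. The root is $N$.

Let $E=E_0\oplus\dots\oplus E_K$, where each $E_k$ is a copy of $\R^{n_0}$ and
$n_0>N$. Let $\Pi_j$ be the orthogonal projector onto
$E_0\oplus\dots\oplus E_{\min\{j,K\}}$. A \emph{frame} is an orthonormal family
$e_1,\dots,e_N$ with $e_v\in E_{k(v)}$. It defines coordinates
$z_v=z_v(x)=\ip{e_v}{x}/\eta_{k(v)}$. For a node $v$ of level $k$, define
recursively
\begin{equation}\label{eq:recursion}
\begin{aligned}
W_v&=P_{v^-}+\psi(z_{v^-})P_{v^+}+\eta_k\,\psi(z_{v^-})\psi(z_{v^+})\theta(z_v),\\
P_v&=\chi(z_v)W_v+(1-\chi(z_v))(A_k-\eta_k)+\eta_k\,\pi(z_v).
\end{aligned}
\end{equation}
At a leaf, we read $P_{v^\pm}$ as $0$ and $\psi(z_{v^\pm})$ as $1$. Put $P=P_N$.

Unrolling the recursion gives $P=\sum_vw_vU_v$, where
\[
w_N=1,\qquad w_{v^-}=w_v\chi(z_v),\qquad w_{v^+}=w_v\chi(z_v)\psi(z_{v^-}),
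\]
\[
U_v=\eta_k\,\chi(z_v)\psi(z_{v^-})\psi(z_{v^+})\theta(z_v)
+(A_k-\eta_k)(1-\chi(z_v))+\eta_k\,\pi(z_v).
\]
Let $P^{(k)}=\sum_{k(v)=k}w_vU_v$, so that $P^{(k)}=0$ for $k>K$. We regard all of
these as functions of $x\in E$.

\begin{lemma}\label{lem:tree}
For every frame and every $x\in E$, the following hold.
\begin{enumerate}
\item[(a)] $0\le P\le2^{K+2}$, and $\ip{e_v}{\nabla P}\ge0$ for every node $v$.
\item[(b)] If $z_N\le3$, then some node $v$ satisfies either $z_v\le-1$, or both
$z_v\le3$ and $\ip{e_v}{\nabla P}\ge\gamma$.
\item[(c)] $\norm{\D^iP^{(k)}}\le C2^k\eta_k^{-i}$ for $0\le i\le p+1$.
\item[(d)] $\ip{\Pi_jx}{\nabla P}\le C_E2^j$ for all $j\ge0$, with an absolute
constant $C_E\ge1$.
\item[(e)] Let $1\le q\le N$. If $|z_v|<1/2$ for all $v\ge q$, then no $P^{(k)}$
changes when $z_{q+1},\dots,z_N$ are replaced by $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By induction on $k$, we have $0\le W_v\le A_k-\eta_k$ and $0\le P_v\le A_k$,
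and both functions are nondecreasing in every coordinate. For the coordinate
$z_v$ itself, this follows from
\begin{equation}\label{eq:partial}
\frac{\partial P_v}{\partial z_v}
=\chi(z_v)\frac{\partial W_v}{\partial z_v}
+|\chi'(z_v)|\,(A_k-\eta_k-W_v)+\eta_k\pi'(z_v),
\end{equation}
in which all three terms are nonnegative.

(b) We prove by induction on the level that, if $z_v\le3$, then the subtree of $v$
contains a node $v'$ with $z_{v'}\le-1$, or with $z_{v'}\le3$ and
$\partial P_v/\partial z_{v'}\ge\gamma\eta_{k(v')}$. If $z_v\le-1$, take $v'=v$.
If $1\le z_v\le3$, take $v'=v$ and use the last term of~\eqref{eq:partial}. Now
let $|z_v|<1$, so that $\chi(z_v)=1$. If $v$ is a leaf, or if $z_{v^-}>3$ and
$z_{v^+}>3$, take $v'=v$ and use the first term of~\eqref{eq:partial}. If
$z_{v^-}\le3$, apply the induction hypothesis to $v^-$. Otherwise
$\psi(z_{v^-})=1$ and $z_{v^+}\le3$, and we apply it to $v^+$. In these last two
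cases, $P_v$ is the sum of the chosen $P_{v^\pm}$ and of terms that are
nondecreasing in $z_{v'}$. The claim for $v=N$ gives (b).

(c) At each level, at most one node has $w_v\chi(z_v)\ne0$. Indeed, only the
children of such a node can have this property. The left child needs $z_{v^-}<2$
and the right child needs $z_{v^-}>2$. Hence at most two nodes per level have
$w_v\ne0$. Where $w_v$ vanishes, all its derivatives vanish, because $\chi$ and
$\psi$ are flat at their zeros. It therefore suffices to bound a single term
$w_vU_v$ with $k(v)=k$.

This term is a sum of three products. Each consists of a coefficient at most
$A_k$ and of factors $\varphi(z_{v'})\in[0,1]$ with
$\varphi\in\{\chi,1-\chi,\psi,\theta,\pi\}$. There are at most three factors at
each level $j\ge k-1$, and none at lower levels. In the Leibniz formula for
$\D^i$, at most $i$ factors are differentiated. With~\eqref{eq:eta}, this gives
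\[
\norm{\D^i(w_vU_v)}\le CA_k\Big(3\sum_{j\ge\max\{k-1,0\}}\eta_j^{-1}\Big)^i
\le C2^k\eta_k^{-i}.
\]

(d) We have $\ip{\Pi_jx}{\nabla P}=\sum_{k(v)\le j}z_v\,\partial P/\partial z_v$,
and $|t\varphi'(t)|$ is bounded for each of the five functions $\varphi$. A
product of level $k$ has at most $3(j-k+2)$ factors of level at most $j$, and none
if $k>j+1$. The sum is thus at most a constant times
$\sum_{k\le j+1}(j-k+2)2^k\le2^{j+3}$.

(e) On the set in question, a coordinate $z_v$ with $v>q$ can act only through
$\theta(z_v)$. In $w_vU_v$, this factor is multiplied by $\psi(z_{v-1})$, which is
zero because $v-1\ge q$. Indeed, if $v$ is not a leaf, then $v-1=v^+$. If $v>1$ is
a leaf, then it is the first node in the subtree of some right child. The node
$v-1$ is the left sibling of that child, so $\psi(z_{v-1})$ is a factor of $w_v$.
\end{proof}

\subsection{Removing the remaining stationary points}

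The function $P$ can be flat where some coordinates are very negative. We correct
this with one bounded radial term per scale. Let
\[
\mu=\frac\gamma{29},\qquad\Gamma=\frac{8C_E}\mu,\qquad
\varrho_j^2=\Gamma\,2^j\eta_j,\qquad
\gamma'=\min\{2\mu,\,C_E\Gamma^{-1/2}\}.
\]
Note that $\eta_j\le\varrho_j\le\Gamma^{1/2}2^j$ and
$\varrho_j\le\varrho_{j+1}\le2\varrho_j$. For $j\ge0$, define
\[
V_j(x)=\frac\mu{2\eta_j}\int_0^{\norm{\Pi_jx}^2}\chi(t/\varrho_j^2)\,dt,\qquad
\omega(x)=\chi\big(\norm x^2/\varrho_K^2\big),\qquad
H_j=\frac4{\gamma'}\big(V_j-\omega P^{(j)}\big),
\]
and let $F=\sum_{j\ge0}H_j$. On a bounded set, $V_j(x)=\mu\norm x^2/(2\eta_j)$ for
all large $j$. So the series converges, and $F$ is $C^\infty$.

\begin{lemma}\label{lem:chain}
For every frame and every $x\in E$, the following hold.
\begin{enumerate}
\item[(a)] $\norm{\D^iH_j}\le C2^j\eta_j^{-i}$ for $0\le i\le p+1$, and
$\sum_j\norm{\nabla H_j(x)}\le C(K+9)^2$.
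\item[(b)] $F\ge-C_F2^K$, with an absolute constant $C_F\ge1$. The value $F(0)$ is
nonpositive and does not depend on the frame.
\item[(c)] If $z_N(x)\le3$, then $\norm{\nabla F(x)}\ge4$. If
$\norm x>\varrho_K$, then $\ip{x}{\nabla F(x)}\ge4\norm x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $2^{-j}V_j$ is a fixed smooth function of
$\norm{\Pi_jx}^2/\varrho_j^2$, which is constant once its argument exceeds $2$.
Hence $\norm{\D^iV_j}\le C2^j\varrho_j^{-i}$. Likewise,
$\norm{\D^i\omega}\le C\varrho_K^{-i}$. With Lemma~\ref{lem:tree}(c), this proves
the first bound in (a). That bound gives
$\sum_{j\le K}\norm{\nabla H_j}\le C\sum_{j\le K}\nu_j\le C(K+9)^2$. For $j>K$, we
use
\begin{equation}\label{eq:gradV}
\nabla V_j(x)=\frac\mu{\eta_j}\,\chi\big(\norm{\Pi_jx}^2/\varrho_j^2\big)\,\Pi_jx .
\end{equation}
Let $j_0$ be the first index $j>K$ with $\norm x^2<2\varrho_j^2$. Then
$\sum_{j>K}\norm{\nabla V_j(x)}\le9\mu\norm x/\eta_{j_0}\le C\nu_{j_0}^{1/2}$,
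which completes (a). Part (b) follows from $V_j\ge0$, $V_j(0)=0$ and
Lemma~\ref{lem:tree}(a).

For (c), write $\tilde F=\gamma'F/4=\sum_jV_j-\omega P$. There are two cases.

\emph{Case 1: $\norm{\Pi_ix}>\varrho_i$ for some $i$.} Let $j-1$ be the largest
such index. Then $\varrho_j/2<\norm{\Pi_jx}\le\varrho_j$. By~\eqref{eq:gradV}, all
the numbers $\ip{\Pi_jx}{\nabla V_i}$ are nonnegative, and the one with $i=j$ is at
least $\mu\varrho_j^2/(4\eta_j)=2C_E2^j$. Also, $\ip{\Pi_jx}{\nabla\omega}\le0$ and
$P\ge0$. Lemma~\ref{lem:tree}(d) now gives
\[
\ip{\Pi_jx}{\nabla\tilde F(x)}\ge C_E2^j\ge C_E\Gamma^{-1/2}\varrho_j
\ge\gamma'\norm{\Pi_jx}.
\]
So $\norm{\nabla F(x)}\ge4$. If $\norm x>\varrho_K$, we are in this case with
$j>K$ and $\Pi_jx=x$, which proves the second assertion.

\emph{Case 2: $\norm{\Pi_ix}\le\varrho_i$ for all $i$.} Then $\omega(x)=1$ and
$\nabla\omega(x)=0$. Assume $z_N\le3$, and let $v$ be the node given by
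Lemma~\ref{lem:tree}(b). By~\eqref{eq:eta} and~\eqref{eq:gradV},
\[
\ip{e_v}{\nabla\tilde F(x)}=\mu\vartheta z_v-\ip{e_v}{\nabla P(x)}
\quad\text{for some }\vartheta\in[2,9].
\]
If $z_v\le-1$, this is at most $-2\mu$. Otherwise, it is at most
$27\mu-\gamma=-2\mu$. Again $\norm{\nabla F(x)}\ge4$.
\end{proof}

\section{Lower bounds on the total evaluation complexity}\label{sec:lower}

In this section, the variable of~\eqref{eq:P} is a pair $(x,y)\in E\times\R$.

\subsection{A lemma on the constraint violation}

We describe the graph of a rescaled copy of $F$ by an equation $h=0$. The
derivative $\D^{p+1}h$ may be large, but $\D^{p+1}(h^2)$ is not.

\begin{lemma}\label{lem:lift}
Let $0<\delta\le1$ and $0<\eps\le\min\{\delta^{p-1},(K+9)^{-2}\}$. Put
$r=(\eps\delta)^{1/p}$ and $g(x)=\eps rF(x/r)$. There is a $C^\infty$ function
$h\colon E\times\R\to\R$ with the following properties, in which $M\ge1$ depends
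only on $p$.
\begin{enumerate}
\item[(a)] $\partial_yh\ge1/2$ and $\partial_y^2(h^2/2)\ge1/4$ everywhere.
\item[(b)] The sets $\{|h|\le2\delta\}$ and $\{|y-g(x)|\le2\delta\}$ coincide, and
on them $h=y-g(x)$.
\item[(c)] $\norm{\D^i(h^2/2)}\le M/4$ for $2\le i\le p+1$, and
$\norm{\D^{p+1}h}\le M/(2\delta)$.
\item[(d)] The function $h(x,\cdot)$ depends on the frame only through the numbers
$H_j(x/r)$, $j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the components of $g$.} Define
\[
g_j(x)=\eps rH_j(x/r),\qquad a_j=\eps r2^j,\qquad s_j=r\eta_j,\qquad
b_j=\max\{a_j^{1/p},a_j\}.
\]
The hypotheses give $r\le1$ and $r^{p-1}/\eps=(\delta^{p-1}/\eps)^{1/p}\ge1$. We
have $s_j\ge a_j$, since $\eps\nu_j\le1$. For $p\ge2$, we also have
$s_j^p/a_j=(r^{p-1}/\eps)\,2^{j(p-1)}\nu_j^{-p}\ge1/C$. Hence $b_j\le Cs_j$, and
Lemma~\ref{lem:chain}(a) yields
\begin{equation}\label{eq:gj}
\norm{\D^ig_j}\le Ca_js_j^{-i}\le Ca_jb_j^{-i}\qquad(0\le i\le p+1).
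\end{equation}
Next, $a_js_j^{-i}=\eps r^{1-i}2^{j(1-i)}\nu_j^i$ and
$\nu_{j+l}\le(l+1)^2\nu_j$. Therefore, for every $j_0\ge0$,
\begin{equation}\label{eq:tail}
\sum_{j\ge j_0}\norm{\D^ig_j}\le Ca_{j_0}s_{j_0}^{-i}\le Ca_{j_0}b_{j_0}^{-i}
\qquad(2\le i\le p+1).
\end{equation}
For $j_0=0$, the middle expression is at most $C\eps r^{1-i}$. For $i=1$, we use
the second bound of Lemma~\ref{lem:chain}(a) and $\eps(K+9)^2\le1$. Altogether, at
every point,
\begin{equation}\label{eq:sums}
\sum_j\norm{\D^ig_j}\le C\quad(1\le i\le p),\qquad
\sum_j\norm{\D^{p+1}g_j}\le C/\delta .
\end{equation}

\emph{Step 2: fading out the components.} For a constant $B\ge2$ to be fixed,
define
\[
t_j=B\max\{\delta,b_j\},\qquad u(x,t)=\sum_{j\ge0}\chi(|t|/t_j)\,g_j(x).
\]
Locally, all but finitely many of the weights equal $1$, so $u$ is $C^\infty$.
Moreover, $u(x,t)=g(x)$ for $|t|\le2\delta$. Write
$u_{il}=\norm{\D_x^i\partial_t^lu(x,t)}$. We claim that
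\begin{equation}\label{eq:claim}
u_{il}\le C\quad\text{if }1\le i+l\le p,\qquad
|t|\,u_{il}\le C\quad\text{if }2\le i+l\le p+1 .
\end{equation}

Suppose first that $l\ge1$. Only indices with $t_j\le|t|\le2t_j$ contribute, so we
may assume $t\ne0$, and
\[
u_{il}\le C|t|^{-l}\sum_{j:\ b_j\le|t|/B}\norm{\D^ig_j(x)} .
\]
For $i=0$, the $a_j$ in this sum form a geometric sequence bounded by
$\min\{|t|^p,|t|\}/B$. Thus
\[
u_{0l}\le CB^{-1}\min\{|t|^p,|t|\}\,|t|^{-l},
\]
with $C$ independent of $B$. This gives~\eqref{eq:claim} for $i=0$. It also lets
us fix $B$, depending only on $p$, so that
\begin{equation}\label{eq:small}
|\partial_tu|\le1/4,\qquad|t\,\partial_t^2u|\le1/4 .
\end{equation}
For $1\le i\le p$, the sum is at most $C\min\{1,|t|\}^{p-i}$. When $|t|\ge1$ or
$i=p$, this is~\eqref{eq:sums}. Otherwise $b_j<1$ throughout the sum, and
by~\eqref{eq:gj} its terms are bounded by the geometric sequence $Cb_j^{p-i}$.
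Hence $u_{il}\le C\min\{1,|t|\}^{p-i}|t|^{-l}$, which gives~\eqref{eq:claim}.

Suppose now that $l=0$. The first part of~\eqref{eq:claim} follows
from~\eqref{eq:sums}, and so does the second when $|t|\le2B\delta$. When
$|t|>2B\delta$, only the indices with $b_j\ge|t|/(2B)$ contribute. Let $j_0$ be the
first of them. If $b_{j_0}\ge1$ or $i=p+1$, then
$a_{j_0}b_{j_0}^{-i}\le1/b_{j_0}\le2B/|t|$, and we conclude by~\eqref{eq:tail}.
Otherwise $|t|\le2B$ and $i\le p$, and we conclude by~\eqref{eq:sums}. This
proves~\eqref{eq:claim}.

We also have $\norm{\D^{p+1}u}\le C/\delta$. This follows from~\eqref{eq:claim} for
$|t|\ge\delta$, and from~\eqref{eq:sums} for $|t|<\delta$, where $u=g$.

\emph{Step 3: the implicit function.} By~\eqref{eq:small}, the map
$t\mapsto t+u(x,t)$ has derivative in $[3/4,5/4]$. So the equation
\begin{equation}\label{eq:implicit}
h+u(x,h)=y
\end{equation}
defines a $C^\infty$ function $h(x,y)$ on $E\times\R$. Properties (b) and (d) are
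immediate. Property (a) follows from~\eqref{eq:small} and
\[
\partial_yh=\frac1{1+\partial_tu},\qquad
\partial_y^2(h^2/2)=\frac{1+\partial_tu-h\,\partial_t^2u}{(1+\partial_tu)^3}
\ge\frac12\Big(\frac45\Big)^3>\frac14 .
\]
Differentiating~\eqref{eq:implicit} once shows that $\norm{\D h}\le C$. Now
differentiate it $i$ times, where $2\le i\le p+1$. By the chain rule,
$(1+\partial_tu)\D^ih$ is a sum of boundedly many terms. Each term is a derivative
$\D^lu(x,h)$ with $2\le l\le i$, applied to derivatives of $(x,y)\mapsto(x,h)$ of
orders between $1$ and $i-1$. By induction on $i$ and the first part
of~\eqref{eq:claim}, the latter are bounded, and
\[
\norm{\D^ih}\le C\max_{2\le l\le i}\norm{\D^lu(x,h)}.
\]
Consequently, $\norm{\D^ih}\le C$ for $1\le i\le p$,
$\norm{\D^{p+1}h}\le C/\delta$, and $|h|\,\norm{\D^ih}\le C$ for
$2\le i\le p+1$. Finally, $\D^i(h^2/2)$ is the sum of $h\,\D^ih$ and of products of
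two derivatives of $h$ of orders between $1$ and $i-1\le p$. This proves (c).
\end{proof}

\subsection{Lower bound under the PL condition}

Given positive numbers $G$, $L_f$, $L_\phi$, $\sigma$, $\Delta$, $\eps_0$ and
$\eps_1$, define
\[
\bar\eps_0=\begin{cases}
\eps_0&\text{if }p=1,\\[1mm]
\max\Big\{\eps_0,\ \Big(\dfrac{\sigma^{p+1}\eps_1}{GL_\phi}\Big)^{1/(p-1)}\Big\}
&\text{if }p\ge2,
\end{cases}
\qquad
\kappa=\max\Big\{1,\frac{L_\phi\,\eps_0^{p-1}}{\sigma^{p+1}}\Big\},
\]
and
\begin{equation}\label{eq:T}
T=\Delta\Big(\frac{GL_\phi}{\sigma\bar\eps_0}\Big)^{1/p}\eps_1^{-(p+1)/p}.
\end{equation}

\begin{theorem}[Lower bound for all randomized algorithms]\label{thm:lower}
There is a constant $C_\star\ge4$, depending only on $p$, with the following
property. Suppose that
\begin{equation}\label{eq:range}
\eps_0\le\frac{\sigma\Delta}G,\qquad\eps_1\le\frac G4,\qquad
L_f\ge\frac{C_\star G^{p+1}}{\Delta^p},\qquad T\ge C_\star,\qquad
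L_\phi\ge C_\star\sigma^2\ \text{ if }p=1,
\end{equation}
and that
\begin{equation}\label{eq:log}
C_\star\,\eps_1\log^2T\le G\,\kappa^{1/(p+1)} .
\end{equation}
Then there are a dimension $n\le CT^4$, a convex $C^\infty$ objective $f$, a
starting point, and a random $C^\infty$ constraint $c\colon\R^n\to\R$, such that:
\begin{enumerate}
\item[(a)] Every realization satisfies \aref{a:smooth}, \aref{a:start} and
\aref{a:pl} with $R=\infty$, and the starting point is feasible. Moreover, with $y$
the last coordinate, $\partial_yc\ge\sigma$, $\partial_y^2\phi\ge\sigma^2$ and
$\norm{\D^{p+1}c}\le L_\phi/\bar\eps_0$ everywhere.
\item[(b)] For every algorithm, even one that knows $f$, with probability at least
$9/10$ none of the first $\lfloor T/C_\star\rfloor$ queries is an
$(\eps_0,\eps_1)$-KKT point.
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout, $C_\star$ is large in terms of $M$, $C_F$ and $p$.

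\emph{Step 1: choice of scales.} Let $\ell=0$ if $p=1$, and
$\ell=(M\sigma^2/L_\phi)^{1/(p-1)}$ if $p\ge2$. Define
\[
\ell_y=\max\Big\{\ell,\frac{M\bar\eps_0}\sigma\Big\},\quad
\ell_x=\Big(\frac{M\sigma^2\ell_y^2}{L_\phi}\Big)^{\frac1{p+1}},\quad
\ell_f=\frac\Delta G,\quad
\delta=\frac{M\bar\eps_0}{\sigma\ell_y},\quad
\eps=\frac{\eps_1\ell_x}{G\ell_y},
\]
and $r=(\eps\delta)^{1/p}$. Then $\delta\le1$, and
\begin{equation}\label{eq:ratio}
(\ell_x/\ell_y)^{p+1}=\frac{M\sigma^2}{L_\phi\,\ell_y^{p-1}}\le\min\{1,M/\kappa\}.
\end{equation}
In particular $\eps\le\eps_1/G<1$. If $\delta<1$, then $p\ge2$ and $\ell_y=\ell$,
so that
\[
\delta^{p-1}=M^{p-2}\,\bar\eps_0^{\,p-1}L_\phi/\sigma^{p+1}\ge\eps_1/G .
\]
Hence $\eps\le\delta^{p-1}$ in all cases. Substituting the definitions gives
\[
(G\ell_y\eps r)^p=\frac{\eps_1^{p+1}\ell_x^{p+1}\delta}{G\ell_y}
=\frac{M^2\sigma\bar\eps_0\,\eps_1^{p+1}}{GL_\phi}=M^2(\Delta/T)^p,
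\]
that is, $\ell_y\eps r=M^{2/p}\ell_f/T$. Let $K$ be the largest integer such that
\begin{equation}\label{eq:K}
C_F2^K\,\ell_y\eps r\le\ell_f/2 .
\end{equation}
Then $1\le T/C_\star\le2^K\le T$. By~\eqref{eq:log} and~\eqref{eq:ratio}, we have
$\eps\le M/(C_\star\log^2T)\le(K+9)^{-2}$. So Lemma~\ref{lem:lift} applies.

\emph{Step 2: the constraint.} Let $n_0=N+\lceil6480N^2\varrho_K^2\rceil$. Since
$\varrho_K^2=\Gamma4^K/(K+9)$, the dimension $n=(K+1)n_0+1$ is at most $CT^4$. Draw
the frame uniformly at random, independently in each $E_k$, and set
\[
c(x,y)=2\sigma\ell_y\,h(x/\ell_x,\,y/\ell_y),\qquad
Y(x)=\ell_y\eps r\,F\big(x/(r\ell_x)\big).
\]
Lemma~\ref{lem:lift}(a) gives $\partial_yc\ge\sigma$ and
$\partial_y^2\phi\ge\sigma^2$. The first inequality implies \aref{a:pl} with
$R=\infty$. Since $\ell_x\le\ell_y$, Lemma~\ref{lem:lift}(c) gives
\begin{equation}\label{eq:phi}
\norm{\D^i\phi}\le M\sigma^2\ell_y^2\ell_x^{-i}=L_\phi\,\ell_x^{p+1-i}
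\quad(2\le i\le p+1),\qquad
\norm{\D^{p+1}c}\le\frac{M\sigma\ell_y}{\delta\,\ell_x^{p+1}}
\le\frac{L_\phi}{\bar\eps_0}.
\end{equation}
The starting point is $(0,y_0)$ with $y_0=Y(0)\le0$. It is feasible and does not
depend on the frame.

If $|c(x,y)|\le\eps_0$, then $|h|\le\delta$ at the rescaled point, so
$c=2\sigma(y-Y(x))$ in a neighborhood of $(x,y)$. Lemma~\ref{lem:chain}(b)
and~\eqref{eq:K} give $Y\ge-\ell_f/2$, and~\eqref{eq:range} gives
$\eps_0/(2\sigma)\le\ell_f/2$. Hence
\begin{equation}\label{eq:height}
y-y_0\ge-\ell_f\qquad\text{whenever }|c(x,y)|\le\eps_0 .
\end{equation}

\emph{Step 3: the objective.} Let $\zeta(t)=\int_0^{|t|}S(t'-1)\,dt'$. This
function is smooth and convex, vanishes on $[-1,1]$, and has slope $1$ on
$[2,\infty)$. With $\ell_\infty=\max\{\ell_f,\,r\ell_x\varrho_K\}$, define
\[
f(x,y)=\frac G2\Big[\ell_f\,\zeta\Big(3+\frac{y-y_0}{\ell_f}\Big)
+\ell_\infty\,\zeta\Big(\frac{\norm x}{\ell_\infty}\Big)\Big].
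\]
Then $f$ is smooth, convex, coercive and nonnegative. It satisfies
$f(0,y_0)\le G\ell_f=\Delta$ and
\begin{equation}\label{eq:f}
\norm{\nabla f}\le G,\qquad\norm{\D^if}\le CG\ell_f^{1-i}\quad(2\le i\le p+1).
\end{equation}
In view of~\eqref{eq:range}, this completes the proof of (a).

\emph{Step 4: where the KKT points lie.} Write $\xi=x/(r\ell_x)$. We claim that
$(x,y)$ is not an $(\eps_0,\eps_1)$-KKT point if
\begin{equation}\label{eq:bad}
\norm\xi>\varrho_K\qquad\text{or}\qquad z_N(\xi)\le3 .
\end{equation}
We may assume $|c(x,y)|\le\eps_0$. Then $\nabla c=2\sigma(-\nabla Y(x),1)$, where
$\nabla Y(x)=(\eps_1/G)\nabla F(\xi)$. Also $\partial_yf=G/2$
by~\eqref{eq:height}. Let $e=\xi/\norm\xi$ if $\norm\xi>\varrho_K$, and let
$e=\nabla F(\xi)/\norm{\nabla F(\xi)}$ otherwise. By Lemma~\ref{lem:chain}(c), the
number $t=\ip e{\nabla Y(x)}$ is at least $4\eps_1/G$. In the first case
$\ip e{\nabla_xf}\ge0$, and in the second $\nabla_xf=0$. The vector $(e,t)$ is
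orthogonal to $\nabla c$. Since $4\eps_1/G\le1$, every $\lambda\in\R$ satisfies
\[
\norm{\nabla f-\lambda\nabla c}\ge\frac G2\,\frac t{\sqrt{1+t^2}}
\ge\sqrt2\,\eps_1 .
\]

\emph{Step 5: each query reveals at most one node.} For $1\le q\le N$, let
$H_j^{[q]}$ be obtained from $H_j$ by replacing $z_{q+1},\dots,z_N$ by $0$ in
$P^{(j)}$. These functions obey the same uniform bounds as the $H_j$.
So~\eqref{eq:small} holds for them, and~\eqref{eq:implicit} defines a constraint
$c^{[q]}$ that depends only on $e_1,\dots,e_q$.

Consider a fictitious run of the algorithm, in which the $q$th query is answered
with $c^{[q]}$. Let $\xi_q$ be the $x$-component of that query, divided by
$r\ell_x$. It is a function of the seed and of $e_1,\dots,e_{q-1}$. Conditionally
on these, each $e_v$ with $v\ge q$ is uniform on the unit sphere of a subspace of
dimension at least $n_0-N$. Since $\eta_j\ge1/9$ for all $j$, Chebyshev's
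inequality gives
\[
\mathbb P\Big(\norm{\xi_q}^2\le2\varrho_K^2\ \text{ and }\ |z_v(\xi_q)|\ge\tfrac12\Big)
\le\frac{18^2\cdot2\varrho_K^2}{n_0-N}\le\frac1{10N^2}.
\]
With probability at least $9/10$, none of these events occurs for
$1\le q\le v\le N$. Assume that this is the case.

For each $q\le N$, either $\norm{\xi_q}^2>2\varrho_K^2$, so that $\omega$ vanishes
near $\xi_q$, or Lemma~\ref{lem:tree}(e) applies near $\xi_q$. In both cases there
is a neighborhood of $\xi_q$ on which $H_j=H_j^{[q]}$ for all $j$. By
Lemma~\ref{lem:lift}(d), $c=c^{[q]}$ near the $q$th query. By induction on $q$, the
first $N$ queries of the true run are those of the fictitious run. Each of them
satisfies~\eqref{eq:bad}. Since $N\ge2^K\ge T/C_\star$, this proves (b).
\end{proof}

For $p=1$, the lower bound is of order
$\Delta GL_\phi/(\sigma\eps_0\eps_1^2)$. For any $p$, suppose that the hypotheses
of the theorem hold, that $\bar\eps_0=\eps_0$, and that $G/(\sigma\eps_0)$ is at
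least $\max\{4\Delta/R^2,L_f/L_\phi\}$. Then the bound of
Proposition~\ref{prop:qpm} is at most $CT$. In this range, QPM is optimal up to a
factor that depends only on $p$.

\begin{remark}\label{rem:sqp}
Theorem~\ref{thm:lower} is consistent with the $\calO(\eps^{-2})$ bounds for
methods that linearize $c$, because for $p=1$ it allows $\nabla^2c$ to be of order
$L_\phi/\eps_0$. Suppose that a bound $\norm{\nabla^2c}\le L_c$ is imposed too. We
may then apply the theorem with the feasibility tolerance
$\max\{\eps_0,L_\phi/L_c\}$, if its hypotheses hold for that tolerance. This gives
a lower bound of order
\[
\frac{\Delta G}{\sigma\eps_1^2}\,\min\Big\{\frac{L_\phi}{\eps_0},\,L_c\Big\}.
\]
In the range above, the extra assumption can thus improve on the bound for QPM only
when $L_c$ is small compared with $L_\phi/\eps_0$. This does happen when the
problem is held fixed and $\eps_0\to0$.
\end{remark}

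\subsection{Optimal orders with and without the PL condition}

\begin{corollary}[Optimality of QPM]\label{cor:orders}
For each $p\ge1$, there are $L_p\ge1$ and $\bar\eps\in(0,1)$ such that the
following hold for $L\ge L_p$ and $\eps_0,\eps_1\le\bar\eps$, with implied
constants that depend on $p$ and $L$.
\begin{enumerate}
\item[(a)] $\calN(\calP_p(L))=\Theta(\eps_0^{-2/p}\eps_1^{-(p+1)/p})$.
\item[(b)] If $p=1$ and $\eps_1\log^2(1/\eps_0)\le\bar\eps$, then
$\calN(\calPL_1(L))=\Theta(\eps_0^{-1}\eps_1^{-2})$.
\item[(c)] If $p\ge2$, then
$\calN(\calPL_p(L))=\Omega(\min\{\eps_0^{-1/p}\eps_1^{-(p+1)/p},\eps_1^{-p/(p-1)}\})$.
This order is attained when $\eps_0\ge\eps_1^{1/(p-1)}$.
\end{enumerate}
All these upper bounds are attained by QPM.
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:qpm}. For the lower bounds, we
apply Theorem~\ref{thm:lower} with $G=\Delta=1$ and $L_f=L_\phi=C_\star$. We take
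$\sigma=\eps_0$ for (a), and $\sigma=1$ for (b) and (c). The
conditions~\eqref{eq:range} hold for small tolerances. In each case,
$\ell_x\le\ell_y\le C$ and $\ell_f=1$. By~\eqref{eq:phi} and~\eqref{eq:f}, the hard
problems belong to the stated class once $L_p$ is large enough.

It remains to check~\eqref{eq:log}. In (a), we have $\bar\eps_0=\eps_0$,
$\kappa=C_\star\eps_0^{-2}$ and $T=\kappa^{1/p}\eps_1^{-(p+1)/p}$. The condition
reads $C_\star\log^2T\le T^{p/(p+1)}$, which holds for large $T$. In (b), we have
$T=C_\star\eps_0^{-1}\eps_1^{-2}$, and the condition follows from the hypothesis
when $\bar\eps$ is small. In (c), $T$ has the stated order, so
$T\le C\eps_1^{-2}$ and the condition holds for small $\eps_1$. By averaging over
the random constraint, each algorithm fails with probability at least $9/10$ on
some fixed problem.
\end{proof}

In the hard problems, $\phi(x,\cdot)$ is strongly convex, with minimum value $0$
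attained at $Y(x)$. So they are also bilevel problems.

\begin{corollary}[Bilevel problems]\label{cor:bilevel}
Consider minimizing $f(x,y)$ subject to $y\in\arg\min\phi(x,\cdot)$, in arbitrary
dimension, from a feasible point with $f-\inf f\le1$. Here $f$ is $1$-Lipschitz,
$\phi(x,\cdot)$ is $1$-strongly convex, and $\nabla f$ and $\nabla\phi$ are
$L$-Lipschitz for a large enough constant $L$. Let
$\phi^*(x)=\min_y\phi(x,y)$. As $\eps\to0$, every randomized algorithm needs
$\Omega(\eps^{-3})$ evaluations of $f$, $\phi$ and their derivatives, in the worst
case, to find with probability $1/2$ a point such that
\[
\phi(x,y)-\phi^*(x)\le\eps^2\quad\text{and}\quad
\norm{\nabla\big(f+\beta(\phi-\phi^*)\big)(x,y)}\le\eps
\quad\text{for some }\beta\in\R .
\]
\end{corollary}
\begin{proof}
Use the problems from the proof of Corollary~\ref{cor:orders}(b), with
$\eps_0=\sqrt2\,\eps$ and $\eps_1=\eps$. They have $\phi^*=0$. A point as above is
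an $(\eps_0,\eps_1)$-KKT point with $\lambda=-\beta c(x,y)$.
\end{proof}

This order matches the iteration bound for penalty-based bilevel gradient descent
\citep{SXC25}, which is stated there as $\calO(\epsilon^{-1.5})$ with
$\epsilon=\eps^2$. The $\tilde\calO(\eps^{-2})$ method of \citet{CMZ25} assumes, in
addition, a Lipschitz lower-level Hessian.

\section{Total evaluation complexity for very small feasibility
tolerances}\label{sec:small}

We turn to the regimes in which Corollary~\ref{cor:orders} does not show that QPM
is optimal. The notation of Sections~\ref{sec:chain} and~\ref{sec:lower} is no
longer used. Implied constants depend on $p$ and $L$.

\subsection{Second and higher orders under the PL condition}

Consider a problem in $\calPL_p(L)$ with $p\ge2$, and let $\calF=\{c=0\}$. The
first part of the next lemma is the usual error bound for PL functions
\citep{KNS16}.

\begin{lemma}\label{lem:restore}
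\begin{enumerate}
\item[(a)] If $\norm{c(x)}\le1$, then
$\dist(x,\calF)\le\norm{c(x)}\le\norm{\nabla\phi(x)}$. For every $x$, we have
$\norm{c(x)}\le\sqrt L\dist(x,\calF)$ and
$\norm{\nabla\phi(x)}\le L\dist(x,\calF)$.
\item[(b)] Let $\dist(x,\calF)\le\rho\le1/(2L)$ and $0<t<1/4$. Then
$\calO(1+\log\log(1/t))$ oracle calls produce a point within distance $t$ of
$\calF$ and within distance $2\rho$ of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The gradient flow of $\phi$ from $x$ stays in $\{\norm c\le1\}$. While
$c\ne0$, it satisfies
$\frac d{dt}\norm c=-\norm{\nabla\phi}^2/\norm c\le-\norm{\nabla\phi}\le-\norm c$.
So the flow has length at most $\norm{c(x)}$ and converges to a point of $\calF$.
The last two bounds follow from $\norm{\nabla^2\phi}\le L$, since $\phi$ and
$\nabla\phi$ vanish on $\calF$.

(b) Let $d$ minimize $\norm{\nabla\phi(x)+\nabla^2\phi(x)d}$ over
$\norm d\le\rho$. Comparing with the step to a nearest feasible point shows that
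the minimum is at most $L\rho^2/2$. Hence $\norm{\nabla\phi(x+d)}\le L\rho^2$.
Since $\norm{c(x+d)}\le2\rho\sqrt L\le1$, part (a) gives
$\dist(x+d,\calF)\le L\rho^2\le\rho/2$. We repeat this step with $L\rho^2$ in place
of $\rho$. Each repetition squares the number $L\rho\le1/2$.
\end{proof}

The algorithm below treats $\nabla\phi=0$ as the constraint, which costs one
derivative. It minimizes Taylor models of an exact penalty, in the spirit of
\citet{CGT11}. A final step converts the result into an approximate stationary
point of $Q_\beta$.

\begin{theorem}[Total evaluation complexity below the threshold]
\label{thm:saturation}
Let $p\ge2$ and $L\ge1$. For all small enough $\eps_0$ and $\eps_1$, a
deterministic algorithm finds an $(\eps_0,\eps_1)$-KKT point of every problem in
$\calPL_p(L)$ with
\[
\calO\big(\eps_1^{-p/(p-1)}+\log\log(1/\eps_0)\big)
\]
calls to the oracle of order $p$.
\end{theorem}
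\begin{proof}
Set
\[
\tau=\frac{\eps_1}{10L^2},\qquad\rho=\Big(\frac\tau{80L^2}\Big)^{1/(p-1)},\qquad
\delta=L\rho^p=\frac{\tau\rho}{80L},\qquad
\beta=\frac{8L^2}{\min\{\tau,\eps_0\}} .
\]
We assume $\tau\le1$, $2\rho\sqrt L\le1$ and $\eps_0\le1/(2L)$. First, we use
Lemma~\ref{lem:restore}(b) to move from $x_0$ to a point $x$ with
\begin{equation}\label{eq:invariant}
\dist(x,\calF)\le6\delta .
\end{equation}
This increases $f$ by at most $2L\eps_0\le1$.

\emph{Main loop.} Let $\hat f$ and $\hat g$ be the Taylor polynomials of degree
$p-1$ of $f$ and $\nabla\phi$ at $x$. For $\norm d\le\rho$, their errors are at
most $\delta$, and the errors of their first derivatives are at most
$\delta/\rho$. Since $6\delta\le\rho/2$, we have $\norm{c(x+d)}\le1$ on this ball.
Let $d$ be a global minimizer of
\[
\hat m(d)=\hat f(d)+4L\norm{\hat g(d)}+\tau\norm d
\quad\text{subject to}\quad\norm{\hat g(d)}\le5\delta,\quad\norm d\le\rho .
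\]
By~\eqref{eq:invariant}, the step $\bar d$ to a nearest feasible point is
admissible, and
\[
\hat m(\bar d)\le f(x)+6L\delta+\delta+4L\delta+6\tau\delta\le f(x)+17L\delta .
\]
Hence $f(x+d)\le f(x)+18L\delta-\tau\norm d$. Moreover,
$\norm{\nabla\phi(x+d)}\le6\delta$, so $x+d$ satisfies~\eqref{eq:invariant}. If
$\norm d\ge\rho/2$, we replace $x$ by $x+d$ and repeat. Each such step decreases
$f$ by at least $\tau\rho/4$. The loop therefore ends after at most
$1+8/(\tau\rho)=\calO(\eps_1^{-p/(p-1)})$ iterations.

\emph{Last iteration.} Here $\norm d<\rho/2$. Put $t=\norm{\hat g(d)}$. There is a
feasible point $x+d'$ with $\norm{d'-d}\le t+\delta\le\rho/2$, and $d'$ is
admissible. From $\hat m(d)\le\hat m(d')$ we obtain
\[
4Lt\le2\delta+(L+\tau)(t+\delta)+4L\delta,
\]
and so $t\le4\delta$. Both constraints of the subproblem are thus inactive at $d$.
By the first-order condition for a local minimizer of $\hat m$, there is a vector
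$w$ with $\norm w\le4L$ and $\norm{\nabla\hat f(d)+\D\hat g(d)^\top w}\le\tau$. At
$x'=x+d$, this gives
\begin{equation}\label{eq:multiplier}
\norm{\nabla f(x')+\nabla^2\phi(x')w}\le\tau+(1+4L)\delta/\rho\le2\tau .
\end{equation}

\emph{Conversion.} With Lemma~\ref{lem:restore}(b), we compute $x''$ such that
$\dist(x'',\calF)\le\tau/\beta$ and $\norm{x''-x'}\le12\delta\le\tau$. The output
is $x^+=x''+w/\beta$. It lies within distance $5L/\beta$ of $\calF$, so
$\norm{c(x^+)}\le5L^{3/2}/\beta\le\eps_0$. A Taylor expansion at $x''$ gives
\[
\norm{\beta\nabla\phi(x^+)-\nabla^2\phi(x'')w}
\le\beta\norm{\nabla\phi(x'')}+\frac{L\norm w^2}{2\beta}\le2L\tau .
\]
We also have $\norm{\nabla f(x^+)-\nabla f(x')}\le2L\tau$ and
$\norm{(\nabla^2\phi(x'')-\nabla^2\phi(x'))w}\le4L^2\tau$. Together
with~\eqref{eq:multiplier}, these bounds yield
$\norm{\nabla Q_\beta(x^+)}\le10L^2\tau=\eps_1$. Hence $x^+$ is an
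$(\eps_0,\eps_1)$-KKT point with $\lambda=-\beta c(x^+)$. The two uses of
Lemma~\ref{lem:restore}(b) cost $\calO(\log\log(1/(\eps_0\eps_1)))$ calls.
\end{proof}

Theorem~\ref{thm:saturation} and Corollary~\ref{cor:orders} establish all the
entries of Table~\ref{tab:summary}. For $p=2$, the bound
$\calO(\eps_0^{-1/2}\eps_1^{-3/2})$ of \citet{GG26} has the optimal order exactly
when $\eps_1=\calO(\eps_0)$.

\subsection{First order under the PL condition}

We now show that Corollary~\ref{cor:orders}(b) needs some relation between the
tolerances. A long path of bounded speed is almost straight at some place and
scale, a principle familiar from \citet{Jon90}. At that place, extrapolation saves
work.

\begin{proposition}\label{prop:extrapolation}
Fix $L\ge1$ and $\eps_1\in(0,1]$. Then $\calN(\calPL_1(L))=o(\eps_0^{-1})$ as
$\eps_0\to0$.
\end{proposition}
\begin{proof}
Let $\eps_0\le1/4$ and $\Phi=f+2(L+1)\sqrt{\eps_0^2+2\phi}$. Since
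$\norm{\nabla\phi}^2\le2L\phi$, there is a number $\Lambda$, depending only on $L$,
such that $\norm{\nabla\Phi}\le\Lambda$ and
$\norm{\nabla^2\Phi}\le\Lambda/\eps_0$. If $\Phi(x)\le\Phi(x_0)$, then
$\norm{c(x)}\le1/4+2\eps_0\le1$. If also $\norm{c(x)}>\eps_0$, then \aref{a:pl}
gives $\norm{\nabla\Phi(x)}\ge\sqrt2(L+1)-L>\eps_1$. So every point with
$\Phi(x)\le\Phi(x_0)$ and $\norm{\nabla\Phi(x)}\le\eps_1$ is an
$(\eps_0,\eps_1)$-KKT point.

An \emph{$(a,q,\rho)$-routine} receives $x$ and $v$ with
$\Phi(x)\le v\le\Phi(x_0)$, and makes at most $q$ oracle calls. It either finds an
$(\eps_0,\eps_1)$-KKT point, which ends the whole computation, or returns $x'$ with
$\Phi(x')\le v-a$ and $\norm{x'-x}\le\rho a$. A step of length
$\eps_0\eps_1/\Lambda$ along $-\nabla\Phi$ gives an $(a_0,1,2/\eps_1)$-routine,
with $a_0=\eps_0\eps_1^2/(2\Lambda)$.

We show how to improve any $(a,q,\rho)$-routine. Let
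$k=\lceil16\Lambda^2\rho^2\rceil+2$. Chaining copies of the routine preserves $q/a$
and $\rho$, so we may assume $q\ge2^{k+2}$. Suppose that $2^k$ successive
applications return points $y_1,\dots,y_{2^k}$ from $y_0=x$, with
$\Phi(y_t)\le v-ta$. Let $m_i$ be the mean of
$\norm{y_{t+2^i}-y_t}^2/(2^ia)^2$ over the multiples $t$ of $2^i$ in $[0,2^k)$.
Then $0\le m_i\le\rho^2$. With $j=2^i$, the parallelogram law shows that
$m_i-m_{i+1}$ is the mean of
\[
\norm{y_{t+j}-2y_t+y_{t-j}}^2/(2ja)^2
\]
over the odd multiples $t$ of $j$ in $[0,2^k)$. For some $i$ with $1\le i<k$, we
have $m_i-m_{i+1}\le\rho^2/(k-1)\le1/(16\Lambda^2)$. So some such $t$ satisfies
$\norm{y_{t+j}-2y_t+y_{t-j}}\le ja/(2\Lambda)$, and therefore
\begin{equation}\label{eq:jump}
\Phi(2y_t-y_{t-j})\le v-(t+j/2)a .
\end{equation}

Here $j$ is the largest power of $2$ dividing $t$. Thus~\eqref{eq:jump} can be
tested at each even time $t$ with one call, before $y_{t+1}$ is computed. At the
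first success, we jump to $2y_t-y_{t-j}$, which ends one round. The jump saves
$j/2\in[1,2^{k-2}]$ applications, and its length is at most $2\rho a$ per saved
application. A round lowers $v$ by at most $2^ka$.

We run rounds until at least $2^{k-1}$ applications have been saved. This takes at
most $2^{k-1}$ rounds and saves at most $2^k$ applications. We then apply the
original routine until $v$ has dropped by $4^ka$ in total. The number of calls is
at most $(4^k-2^{k-1})q+4^k\le4^kq(1-2^{-k-2})$, and the displacement is at most
$(4^k+2^k)\rho a$. The new routine thus multiplies $q/a$ by at most $1-2^{-k-2}$,
and $\rho$ by $1+2^{-k}$.

Iterate this improvement, and let $k_1,k_2,\dots$ be the successive values of $k$.
If $\sum_i2^{-k_i}$ were finite, then $\rho$ would stay bounded, and so would the
$k_i$, which is absurd. Hence $qa_0/a$ can be made arbitrarily small, with $q$ and
$a/a_0$ independent of $\eps_0$. Repeating such a routine from $x_0$ solves the
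problem in at most $q\,(1+(\Phi(x_0)-\flow)/a)$ calls. Since $\Phi(x_0)-\flow$ is
bounded in terms of $L$, and $a_0$ is proportional to $\eps_0$, the claim follows.
\end{proof}

\section*{Conclusions}

We have studied equality-constrained problems of unrestricted dimension whose
smoothness is measured through $f$ and $\frac12\norm c^2$. For equal tolerances,
the four bounds for QPM in \citet{GG26} are optimal among all randomized
algorithms. Their dependence on the feasibility tolerance is therefore a property
of the problem class, and a faster method needs further assumptions, such as
bounds on the derivatives of $c$. Under the PL condition and for $p\ge2$, the cost
of feasibility stops growing at $\eps_0=\eps_1^{1/(p-1)}$, apart from a doubly
logarithmic term. We have not decided whether that term is necessary, nor found the
exact first-order complexity when $\log(1/\eps_0)$ is much larger than
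$\eps_1^{-1/2}$.

\end{document}
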